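# A Short Convergence Proof for Loss Balancing in Fair Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor with a small average loss may serve one social group much worse than another. Equalized Loss (EL) is a fairness notion that excludes such predictors, but it makes training non-convex. Khalili, Zhang, and Abroshan (2023) showed that their bisection algorithm, `ELminimizer`, nevertheless converges to the *global* optimum. This paper gives a shorter proof of that theorem. We start from the minimizer of the larger of the two group losses. Its minimality shows that every bisection step is correct, and one application of strict convexity at a midpoint shows that the weights converge. The proof uses no derivatives, no intermediate value theorem, and no information about active constraints. It also shows that the optimum exists and is unique. We then recover the guarantee for approximate EL.

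## 1. Introduction

Machine learning models can perform very differently across demographic groups. Commercial gender classifiers, for instance, were found to err far more often on darker-skinned women than on lighter-skinned men (Buolamwini and Gebru, 2018). Formal responses to such disparities include *individual fairness*, which compares the treatment of similar people (Dwork et al., 2012), and *group fairness*, which compares statistics of populations (Hardt et al., 2016).

This paper concerns Equalized Loss (EL), the group fairness notion in which the statistic is the expected loss (Zhang et al., 2019). The EL constraint involves a difference of convex functions, so its feasible set need not be convex. Khalili et al. (2023) proposed `ELminimizer`, which bisects on a loss level and solves one convex problem per step. Their main result (Theorem 3.3 in their paper and in this one) states that the levels converge to the optimal fair loss and the weights converge to the optimal fair model.

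Their proof compares the iterates with a solution of the non-convex problem. Such a solution is optimal only among fair points, so the proof has to construct fair points to compare it with. We compare the iterates with the minimizer of the larger group loss. This point is optimal among *all* weight vectors, so those constructions are not needed.

This paper makes the following contributions.

- We give a short, self-contained proof of the convergence theorem for `ELminimizer`. It does not need differentiability, and it includes the existence and uniqueness of the optimum.
- We deduce the companion theorem of Khalili et al. for approximate fairness ($\gamma$-EL).
- As a by-product, we write the $\gamma$-EL problem as one unconstrained convex problem.

All proofs are in Appendix A.2. None of them relies on a result of Khalili et al.

## 2. Problem Formulation

Let $(X,A,Y)$ consist of a feature vector, a sensitive attribute $A\in\{0,1\}$, and a label, and let $p_a=\Pr(A=a)>0$. For a predictor $f_w$ with weights $w\in\mathbb R^d$ and a loss function $l$, define
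$$L_a(w)=\mathbb E\{l(Y,f_w(X))\mid A=a\}.$$
The overall expected loss and the loss gap are
$$L=p_0L_0+p_1L_1,\qquad D=L_0-L_1 .$$
Our arguments treat $L_0$ and $L_1$ simply as functions on $\mathbb R^d$.

**Definition 2.1** ($\gamma$-EL; Zhang et al., 2019). For $\gamma\ge0$, the predictor $f_w$ satisfies $\gamma$-EL if $|D(w)|\le\gamma$.

An optimal fair predictor solves
$$\min_w\ L(w)\quad\text{s.t.}\quad |D(w)|\le\gamma. \tag{1}$$

### 2.1. Existing Results & Proof Techniques

The only earlier convergence proof for `ELminimizer` that we know of is the original one, which we review in Appendix A.1. Several ideas in our proof come from other work.

**Minimax Fairness:** Martinez et al. (2020) and Diana et al. (2021) study minimization of the largest group loss. In particular, Martinez et al. (Lemma 3.1) show that a Pareto optimal classifier with equal risks is minimax.

**Equalization for Two Groups:** Samadi et al. (2018, Section 4) prove that a minimax solution of fair PCA gives both groups the same loss. They observe that otherwise it would be a local minimizer of the larger loss. Lemma A.1 below is their argument carried over to the present setting.

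**Group Balance:** Liang et al. (2021) describe the fairness–accuracy frontier of randomized decision rules under a condition they call group balance. It is the counterpart of Assumption 3.2 below.

**Level-Set Methods:** Root finding on the value of a level-constrained convex problem is a standard technique (Aravkin et al., 2019). So is testing a cluster point of minimizers against a nearby feasible point, as in the maximum theorem (Berge, 1963). We use no theorem from either source.

Our contribution is the analysis of `ELminimizer` through the minimax point. In this analysis, one implication, (3) below, controls both the levels and the weights.

## 3. Optimal Model under $\gamma$-EL

We work under two assumptions.

**Assumption 3.1.** Each $L_a:\mathbb R^d\to\mathbb R$ is strictly convex and has a minimizer $u_a$, which is then unique.

**Assumption 3.2.** $L_0(u_0)\le L_1(u_0)$ and $L_1(u_1)\le L_0(u_1)$.

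The second assumption is that of Khalili et al. The first is weaker than theirs, which also requires differentiability. We now recall their two algorithms.

> **Algorithm 1:** `ELminimizer`$(u_0,u_1,\epsilon,\gamma)$
>
> Set $s_0=L_0(u_0)$ and $e_0=L_0(u_1)$. For $i=0,1,2,\dots$, while $e_i-s_i>\epsilon$:
>
> 1. Set $\lambda_i=(s_i+e_i)/2$.
> 2. Compute
> $$w_i=\arg\min_w\ L_1(w)\quad\text{s.t.}\quad L_0(w)\le\lambda_i. \tag{2}$$
> 3. If $L_1(w_i)+\gamma\ge\lambda_i$, keep the upper half: $[s_{i+1},e_{i+1}]=[\lambda_i,e_i]$. Otherwise keep the lower half: $[s_{i+1},e_{i+1}]=[s_i,\lambda_i]$.
>
> Return the last $w_i$ computed, or $u_0$ if there is none.

> **Algorithm 2:** Run `ELminimizer`$(u_0,u_1,\epsilon,\gamma)$ and `ELminimizer`$(u_0,u_1,\epsilon,-\gamma)$. Return the output with the smaller value of $L$, or the first output in case of a tie.

Khalili et al. write $w_{G_a}$, $\lambda^{(i)}_{mid}$, and $w_i^*$ for our $u_a$, $\lambda_i$, and $w_i$. Their pseudocode prints the increment of $i$ in one branch only. We increment in both, as their analysis does.

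If $u_0=u_1$, no iterates are generated. Under Assumption 3.2 this common point is fair and minimizes both losses, so it is the unique solution of (1). If $u_0\ne u_1$, then $s_0<e_0$, and the run with $\epsilon=0$ generates infinite sequences.

**Theorem 3.3** (Convergence of Algorithm 1; Khalili et al., 2023). *Let Assumptions 3.1 and 3.2 hold, and let $\gamma=0$. Then (1) has a unique global solution $w^*$. If $u_0\ne u_1$, the sequences generated by* `ELminimizer`$(u_0,u_1,0,0)$ *satisfy*
$$\lim_{i\to\infty}w_i=w^*\qquad\text{and}\qquad\lim_{i\to\infty}\lambda_i=L(w^*).$$

Intuitively, iteration $i$ tests whether both losses can be brought down to the level $\lambda_i$. The algorithm is therefore a bisection for the value $\min_w\max\{L_0(w),L_1(w)\}$. Assumption 3.2 ensures that the point attaining this value is fair.

**Theorem 3.4** (Convergence of Algorithm 2; Khalili et al., 2023). *Let Assumption 3.1 hold, and let $\gamma\ge0$ satisfy $D(u_0)\le-\gamma$ and $D(u_1)\ge\gamma$. Suppose the unconstrained minimizer $w_O$ of $L$ violates $\gamma$-EL. Then (1) has a unique global solution, and the output of Algorithm 2 converges to it as $\epsilon\to0$.*

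The original statement has strict inequalities for $D(u_0)$ and $D(u_1)$, so it is contained in this one.

## 4. A Single Convex Problem for $\gamma$-EL

The minimax description of the optimum extends to every $\gamma\geq 0$. This extension is not needed for Section 3.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, for every $\gamma\ge0$, problem (1) has a unique solution. It is the unconstrained minimizer of the strictly convex function*
$$M_\gamma=\max\{L,\ L_0-p_1\gamma,\ L_1-p_0\gamma\}.$$

Thus one convex problem can replace the two bisections in Algorithm 2.

**Limitations.** Like the original results, ours concern two groups and exact solutions of the convex subproblems. They do not address whether EL is the appropriate fairness notion for a given application.

## 5. Conclusion

We gave a short proof that `ELminimizer` converges to the globally optimal EL fair predictor. Once the optimum is identified with the minimax point, two comparisons justify the bisection, and a midpoint argument gives the convergence of the weights.

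## A. Appendix

### A.1. Notes on the Original Proof (Khalili et al., 2023)

The table shows how the two proofs of Theorem 3.3 handle each task.

| Task | Original proof | This proof |
|---|---|---|
| The optimum exists and is unique | Taken as given | Minimax point (Lemma A.1 and Step 1) |
| The first interval contains the optimal loss | A lemma that builds a fair point on $[u_0,u_1]$, using signs of derivatives and the intermediate value theorem | One chain of inequalities |
| The constraint in (2) is active | A second lemma, using gradients | Not needed |
| A level that is too high is detected | $w^*$ is feasible for (2) | The same |
| A level that is too low is detected | A contradiction from another fair point, built on $[u_0,w_i]$ using the second lemma, monotonicity, and the intermediate value theorem | Definition of the minimax value |
| The weights converge | The limit is assumed to exist and to solve the limiting subproblem | One midpoint |

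The original argument also uses the inequalities of Assumption 3.2 in strict form. The proof below covers equality without a separate case.

### A.2. Proofs

We use two textbook facts about a convex function $\mathbb R^d\to\mathbb R$: it is continuous, and each of its local minimizers is global.

We also use the standard fact that **the sublevel sets of $L_0$ are compact**. To verify it, let $\delta>0$ be the minimum of $L_0-L_0(u_0)$ on the unit sphere centered at $u_0$. Convexity gives $L_0(w)\ge L_0(u_0)+\delta\|w-u_0\|$ whenever $\|w-u_0\|\ge1$, so these closed sets are bounded. Since $L_0(u_0)\le\lambda_i\le e_0$, it follows that (2) has a solution, unique by strict convexity, and that the sequence $(w_i)$ is bounded.

**Lemma A.1.** *Under Assumptions 3.1 and 3.2, the function $M=\max\{L_0,L_1\}$ has a unique minimizer $w^*$, and $L_0(w^*)=L_1(w^*)$.*

**Proof.** The function $M$ is strictly convex, and its sublevel sets are compact because $M\ge L_0$. So it has a unique minimizer $w^*$. Suppose $L_a(w^*)>L_{1-a}(w^*)$ for some $a$. Then $M=L_a$ near $w^*$, so $w^*$ is a local minimizer of $L_a$. Hence $w^*=u_a$, which contradicts Assumption 3.2. $\square$

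**Proof [Theorem 3.3].**

**Step 1 (the optimum).** Take $w^*$ from Lemma A.1 and put $\lambda^*=M(w^*)$. The feasible set $\{L_0=L_1\}$ of (1) contains $w^*$, and $L=M$ on this set. Therefore $w^*$ is the unique solution of (1), and
$$L(w^*)=L_0(w^*)=L_1(w^*)=\lambda^*.$$
Since $M\ge\lambda^*$ everywhere, every $w\in\mathbb R^d$ satisfies
$$L_0(w)<\lambda^*\ \Longrightarrow\ L_1(w)\ge\lambda^*. \tag{3}$$

**Step 2 (the levels).** Assumption 3.2 gives $M(u_1)=L_0(u_1)$, so
$$s_0=L_0(u_0)\le L_0(w^*)=\lambda^*\le M(u_1)=e_0 .$$
Each iteration keeps $\lambda^*$ in the interval:

- If $\lambda_i<\lambda^*$, then (3) gives $L_1(w_i)\ge\lambda^*>\lambda_i$, and the upper half is kept.
- If $\lambda_i>\lambda^*$, then $w^*$ is feasible for (2), so $L_1(w_i)\le\lambda^*<\lambda_i$, and the lower half is kept.
- If $\lambda_i=\lambda^*$, both halves contain $\lambda^*$.

Hence $|\lambda_i-\lambda^*|\le2^{-(i+1)}(e_0-s_0)\to0$.

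**Step 3 (the weights).** Let $v$ be a cluster point of the bounded sequence $(w_i)$. Since $L_0(w_i)\le\lambda_i$, we have $L_0(v)\le\lambda^*$.

Suppose $v\ne w^*$, and let $m=(v+w^*)/2$. Strict convexity gives $L_0(m)<\lambda^*$. This has two consequences:

- By (3), $L_1(m)\ge\lambda^*=L_1(w^*)$.
- For all large $i$, the point $m$ is feasible for (2), so $L_1(m)\ge L_1(w_i)$. Hence $L_1(m)\ge L_1(v)$.

Together these contradict the strict convexity of $L_1$. So $w^*$ is the only cluster point, and $w_i\to w^*$. $\square$

**Proof [Theorem 3.4].** For $\gamma=0$ the two calls coincide, and the claim follows from Theorem 3.3 and the remark before it. Let $\gamma>0$. Then $D(u_0)<D(u_1)$, so $u_0\neq u_1$.

**Step 1.** For $\sigma\in\{\gamma,-\gamma\}$ we have $D(u_0)\le\sigma\le D(u_1)$. Thus the pair $(L_0,L_1+\sigma)$ satisfies Assumptions 3.1 and 3.2, and its overall loss is $L+p_1\sigma$. The call with parameter $\sigma$ is exactly Algorithm 1 for this pair with parameter $0$. As $\epsilon\to0$, its number of iterations tends to infinity. By Theorem 3.3, its output converges to the unique minimizer $v_\sigma$ of $L$ on $\{D=\sigma\}$.

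**Step 2.** Choose $\sigma\in\{\gamma,-\gamma\}$ with the sign of $D(w_O)$. Let $w$ be feasible for (1) with $D(w)\ne\sigma$. Then $\sigma$ lies strictly between $D(w)$ and $D(w_O)$, so some point $z$ strictly between $w$ and $w_O$ has $D(z)=\sigma$. Since $L$ is strictly convex and $L(w_O)\le L(w)$,
$$L(v_\sigma)\le L(z)<L(w).$$
Hence $v_\sigma$ is the unique solution of (1).

Taking $w=v_{-\sigma}$ gives $L(v_\sigma)<L(v_{-\sigma})$. By continuity of $L$, Algorithm 2 selects the call with parameter $\sigma$ for all small $\epsilon$. Its output therefore converges to $v_\sigma$. $\square$

**Proof [Theorem 4.1].** From $L_0=L+p_1D$ and $L_1=L-p_0D$ we get
$$M_\gamma=L+\max\{0,\ p_1(D-\gamma),\ p_0(-D-\gamma)\}.$$
So $M_\gamma=L$ on the feasible set of (1). The function $M_\gamma$ is a maximum of three strictly convex functions and is at least $L_0-p_1\gamma$, so it has a unique minimizer $z$. It remains to show that $z$ is feasible.

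If $D(z)>\gamma$, then $M_\gamma=L_0-p_1\gamma$ near $z$, so $z=u_0$. This contradicts $D(u_0)\le0$. If $D(z)<-\gamma$, then $M_\gamma=L_1-p_0\gamma$ near $z$, so $z=u_1$. This contradicts $D(u_1)\ge0$. $\square$
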